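# The Patience Needed Without Public Correlation in Repeated Games With Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Park and van der Schaar showed that when efficiency means serving one user at a time, a repeated game with intervention reaches its Pareto boundary with a horizon $1/(1-\delta)$ of at most $2/\eta$. Here $\eta$ is the margin of the target payoff over the minmax payoff. We determine how far this extends to general $N$-user games with pure strategies, payoffs in $[0,1]$, and a mutual minmax profile that is a stage-game Nash equilibrium.

Suppose that punishment removes at least a fraction $\kappa$ of every user's target payoff. The worst-case horizon needed for an equilibrium of maximum weighted sum payoff is $\Lambda/\eta$, where, as $N\to\infty$:

- $\Lambda\sim\ln N/\ln\ln N$ for $\kappa=1$;
- $\Lambda\sim\kappa\ln N/I(\kappa)$ for fixed $\kappa<1$, with an explicit function $I$;
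- $\Lambda=\Theta(\sqrt N)$ for $\kappa\le N^{-1/2}$, provided $\eta\ge\exp(-N/\ln^4N)$.

Below these thresholds there are games in which cooperation fails completely, although a public correlation device would sustain it at horizon $2/\eta$. For a class of games with $\kappa=1$, we also show that $\ln N/\log_2\ln N$ is asymptotically the best ratio to which the minimum horizon can be approximated in polynomial time, unless P = NP.

## I. Introduction

Users who share a resource can often gain by alternating among several modes of operation. A public correlation device makes this easy: it draws a mode in each period, and every user's expected future payoff stays constant. Without such a device, the protocol must follow a fixed schedule. Future payoffs then fluctuate, and a user who sees a bad stretch ahead may deviate.

Xiao, Park and van der Schaar [1] studied this problem in the presence of an intervention device, which can punish users but cannot reward them. They proved a folk theorem for discount factors near one. For a special class of games, they also bounded the required discount factor in terms of the payoff guarantees and the intervention capability. Their bound implies that the horizon $H=1/(1-\delta)$ need not exceed $2/\eta$, for any number of users (Remark 1). Thus the lack of a correlation device costs little in their class.

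That class is defined by Assumption 2 of [1], under which the Pareto boundary is spanned by profiles that serve a single user. The assumption fails when simultaneous transmission is efficient. It already fails in the symmetric flow control simulation of [1], with service rate $N$ and unit rate limits. There two users together earn $2(N-2)$, while one alone earns $N-1$.

For general games, Sorin [2] and Fudenberg and Maskin [3] replaced lotteries by deterministic paths, and Dasgupta and Ghosh [4] gave computable bounds on the discount factor. The best general bound that we know from this approach is $\eta H=O(N)$ (Remark 2). Van der Schaar, Xiao and Zame [5] allow imperfect monitoring but keep a boundary spanned by the users' favorite profiles. Hörner and Takahashi [6] study convergence rates in a fixed game, and Sugaya and Wolitzky [7] trade patience against monitoring precision.

In this paper, we drop Assumption 2 and ask for an equilibrium with the maximum weighted sum payoff. We address three questions.

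The first is how much patience suffices. The answer depends on the fraction $\kappa$ of the target payoff that punishment removes. Table I summarizes it. Strong intervention lowers the cost of the missing correlation device from polynomial to logarithmic in $N$.

**Table I. Worst-case value of $\eta H$ needed for efficiency, as $N\to\infty$**

| Setting | Required $\eta H$ |
|---|---|
| Public correlation, or the class of [1] | at most $2$ |
| $\kappa=1$ | $(1+o(1))\ln N/\ln\ln N$ |
| Fixed $\kappa\in(0,1)$ | $(1+o(1))\,\kappa\ln N/I(\kappa)$ |
| $N^{-1/2}\le\kappa\le1/200$ | between $\Omega(1/\kappa)$ and $O(\ln N/\kappa)$ |
| $\kappa\le N^{-1/2}$ and $\eta\ge\exp(-N/\ln^4N)$ | $\Theta(\sqrt N)$ |

The second question is what happens with less patience. In the games that we construct, no equilibrium uses any cooperative profile even once. We also obtain the $\Omega(\sqrt N)$ lower bound on efficiency in a power control game of the type considered in [1].

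The third question is whether a game-specific bound can do better than a worst-case one. For $\kappa=1$, we find the exact asymptotic approximation ratio available to polynomial-time bounds in our class of examples.

Several of our tools are known. Sampling a distribution to obtain a short schedule goes back to Althöfer [8]. The logarithmic lower bounds are discounted relatives of the set cover integrality gap [9], and the Hadamard example is adapted from discrepancy theory [10]. The $O(\sqrt N)$ bound is an application of a theorem of Altschuler and Tikhomirov [11] and of Chobanyan's transference argument [12]. The hardness proof reduces from Dinur and Steurer [13]. To our knowledge, the thresholds, their sharp constants, and the approximation ratio are new.

Section II describes the model. Sections III and IV give sufficient and necessary conditions on patience. Section V treats computation, and Section VI concludes. The main proofs are in the appendices.

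## II. Model of Repeated Games With Intervention

### A. The Stage Game With Intervention

There are $N$ users and an intervention device. User $i$ receives $u_i(a_0,\mathbf a)\in[0,1]$, where $a_0$ is the device's action and $\mathbf a$ is the users' profile. The device has a null action, and its other actions can only lower payoffs. The minmax payoff with intervention is
$$s_i=\min_{a_0,\mathbf a_{-i}}\max_{a_i}u_i(a_0,a_i,\mathbf a_{-i}).$$
We retain Assumption 1 of [1].

**Assumption 1.** There is a profile $(\hat a_0,\hat{\mathbf a})$ at which every user $i$ receives $s_i$ and is playing a best response.

### B. The Repeated Game With Intervention

Monitoring is perfect, and the users have a common discount factor $\delta$. As in [1], strategies are pure and the device follows a deterministic rule based on past play. A subgame perfect equilibrium (SPE) imposes incentive constraints on the users only.

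Let $H=1/(1-\delta)$. For a path that gives user $i$ the payoff $u_i(t)$ in period $t$, write
$$Y_i(t)=\sum_{r\ge0}\delta^ru_i(t+r).$$
The repeated-game payoff is $Y_i(0)/H$.

**Lemma 1.** A path with $Y_i(t)\ge Hs_i+1$ for all $i$ and $t$ is the outcome of an SPE.

*Proof.* After any deviation, play $(\hat a_0,\hat{\mathbf a})$ forever. A deviator obtains at most $1+\delta Hs_i$, and nobody can gain during the punishment. ∎

### C. Problem Formulation

An *instance* consists of a stage game satisfying Assumption 1, positive weights $\lambda_i$, and a target $\mathbf v$ that maximizes $\sum_i\lambda_iv_i$ over the convex hull of the stage payoffs. Its *margin* is
$$\eta=\min_i(v_i-s_i),$$
which we assume is positive. It has *strength* $\kappa\in(0,1]$ if
$$s_i\le(1-\kappa)v_i\qquad\text{for all }i.$$
Greater intervention capability lowers $s_i$ and so permits a larger $\kappa$. A device that can saturate the server in flow control gives $\kappa=1$.

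An SPE is *efficient* if its weighted sum payoff equals that of $\mathbf v$. Write $\mathbf v=\sum_kp_k\mathbf u^k$, where the $\mathbf u^k$ are payoffs of at most $N+1$ profiles and all $p_k>0$. Each $\mathbf u^k$ maximizes the weighted sum, so every SPE whose path uses only these profiles is efficient.

With a public correlation device, independent draws from $p$ form an efficient equilibrium whenever $(H-1)\eta\ge1$. In particular, $\eta H\ge2$ suffices.

**Remark 1.** The same condition suffices in the class of [1], without correlation. Normalize their $\bar v_i$ to $1$. In their notation, $S\le T\le N$ and $1-S\ge N\eta$. The first term in their Theorem 1 is at most $1-\eta$. The second is the positive root of $\delta(N-T+(T-S)\delta)=N-1$. At $\delta=1-\eta/2$, the left side is at least $N-S-N\eta\ge N-1$.

**Remark 2.** The rule underlying [1]–[3] shows that $\eta H\ge N+2$ suffices in general. Suppose there are $m\le N+1$ profiles. Start with $y=Hp$, and maintain $\sum_ky_k=H$ and $y_k\ge(H-m)p_k$. Some coordinate $k$ exceeds its floor by at least $1$. Play that profile and replace $y$ by $(y-e_k)/\delta$. This attains $\mathbf v$ exactly and keeps $Y_i(t)\ge Hv_i-m$.

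## III. Sufficient Patience and the Structure of Equilibrium Strategies

Define
$$\operatorname{Ein}(\theta)=\int_0^\theta\frac{1-e^{-x}}x\,dx,\qquad I(\kappa)=\max_{\theta>0}\{\operatorname{Ein}(\theta)-(1-\kappa)\theta\}\quad(0<\kappa<1).$$
The function $I$ is the lower-tail rate function of a discounted Poisson stream, whose total has a generalized Dickman distribution. The threshold is
$$\Lambda_\kappa(N)=\begin{cases}\kappa\ln N/I(\kappa),&0<\kappa<1,\\ \ln N/\ln\ln N,&\kappa=1.\end{cases}$$

**Theorem 1.** Fix $\kappa\in(0,1]$ and $\varepsilon>0$. For all sufficiently large $N$, every $N$-user instance of strength $\kappa$ has an efficient SPE whenever
$$\eta H\ge(1+\varepsilon)\Lambda_\kappa(N).$$

*Proof.* See Appendix A. ∎

How large $N$ must be depends only on $\kappa$ and $\varepsilon$. The next result covers strengths that shrink with $N$.

**Theorem 2.**

(i) For all $N$ and $\kappa$, an instance of strength $\kappa$ has an efficient SPE whenever
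$$\eta H\ge1+\frac2\kappa\Big(9+\ln\frac N{\kappa^2}\Big).$$

(ii) There are absolute constants $C$ and $N_0$ such that every instance with $N\ge N_0$ and $\eta\ge\exp(-N/\ln^4N)$ has an efficient SPE whenever $\eta H\ge C\sqrt N$.

*Proof.* See Appendices A and B. ∎

*Structure of the equilibrium strategy.* In each case, the users repeat a finite schedule, and a deviation triggers permanent punishment. For Theorems 1 and 2(i), the designer samples the schedule once, before play begins. For Theorem 2(ii), the designer orders it to keep all running errors small.

**Remark 3.** Minimum payoff guarantees $\gamma_i\ge s_i$ can be included by using $\gamma_i$ in place of $s_i$ in the definitions of $\eta$ and $\kappa$. The same proofs give $Y_i(t)\ge H\gamma_i+1$. Each guarantee then holds from every period onward.

## IV. Necessary Patience

### A. A Special Class of Games

Let $M$ be an $N\times m$ matrix with entries in $\{0,1\}$ and equal column sums. Column $k$ is a *pattern*, which lists the users served together. Given $s\in[0,1/2]$, define the game $\Gamma(M,s)$ as follows.

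User $i$ chooses a pair $(k_i,b_i)\in\{0,\dots,m\}\times\mathbb Z_N$. The device is either off or on. When it is off, the payoffs are:

- If all users choose $(k,0)$ with $k\ge1$, user $j$ receives $M_{jk}$. We call the period *productive*.
- If all users choose $(0,0)$, everyone receives $s$.
- Otherwise there is *contention*. User $\sum_ib_i\bmod N$ receives $1$, and the others receive $0$.

When the device is on, it caps each of these payoffs at $s$.

Against any actions of the others, a user can cause contention and win it. Hence the minmax payoff is $1$ without intervention and $s$ with it. Agreement on $(0,0)$ with the device on satisfies Assumption 1.

The total payoff in a nonproductive period is at most $\max\{1,Ns\}$. In all our examples the column sums exceed this number. With unit weights, an SPE is therefore efficient exactly when every period on its path is productive.

**Lemma 2.** On any SPE path of $\Gamma(M,s)$, the surplus $Z_j(t)=Y_j(t)-Hs$ is nonnegative. It is at least $1-s$ if period $t$ is productive. These inequalities remain true for the same path if $\delta$ is increased.

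*Proof.* A user can secure $s$ in every period, and can take $1$ in a productive period. This proves the inequalities. If $Z'$ is the surplus under $\delta'>\delta$, then
$$Z'_j(t)=Z_j(t)+(\delta'-\delta)\sum_{r\ge0}(\delta')^rZ_j(t+r+1)\ge Z_j(t).\qquad∎$$

### B. Lower Bounds

**Theorem 3.** Fix $\kappa\in(0,1]$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$, there is an instance $\Gamma(M,s)$ of strength $\kappa$ in which no SPE path has a productive period whenever
$$\eta H\le(1-\varepsilon)\Lambda_\kappa(N).$$
If $\kappa<1$, every SPE then gives every user its minmax payoff. If $\kappa=1$, every SPE has total payoff at most $1$, whereas the maximum is at least $N/\lceil\ln N\rceil$.

*Proof.* See Appendix C. ∎

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For $N\ge14$ and $0<\kappa\le1/200$, there is an instance of strength $\kappa$ and margin $\eta=\kappa/2$ in which every SPE gives every user its minmax payoff whenever
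$$\eta H<c\min\{1/\kappa,\sqrt N\}.$$

*Proof.* See Appendix D. ∎

An instance of strength $N^{-1/2}$ also has every smaller strength. Theorems 1–4 therefore give all the bounds in the last four rows of Table I.

### C. Discussions and Examples

Theorem 4 uses the following matrix. Let $m\ge8$ be a power of two, and let $f_1=\mathbf 1,f_2,\dots,f_m$ be the rows of a Hadamard matrix. Let $M^{(m)}$ have the $2(m-1)$ rows $(\mathbf 1\pm f_i)/2$, for $i\ge2$. Every row has average $1/2$, and every column has sum $m-1$.

**Remark 4.** The logarithmic bounds cannot hold if the exact target is required. The columns of $M^{(m)}$ are linearly independent. Attaining their average forces each pattern to have discounted share $1/m$. The first pattern played has share at least $1/H$, so $H\ge m$, even when $s=0$ and $\eta=1/2$.

The same matrix can be realized by interference. Consider the power control game of [1, Example 1], with the signal-to-interference-and-noise ratio (SINR) itself as the payoff.

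**Proposition 1.** For every power of two $m\ge8$, there is a power control instance with $N=3m-2$ users and margin $\eta=1/(24m)$ that has no efficient SPE unless $\eta H\ge\sqrt m/24$.

*Proof.* See Appendix D. ∎

## V. Computing the Minimum Discount Factor

Theorem 1 of [1] is an easily computed bound. We now ask how accurate any such bound can be without Assumption 2.

Let $M$ have no zero row, and let its common column sum be at least $2$. Let $H^*(M)$ be the infimum of the horizons at which $\Gamma(M,0)$ has an efficient SPE. Put
$$R(N)=\frac{\ln N}{\log_2\ln N}.$$

**Theorem 5.** Fix $\varepsilon\in(0,1)$. There is a polynomial-time algorithm that, given such an $M$ with sufficiently many rows $N$, outputs $\hat H$ with
$$H^*(M)\le\hat H\le(1+\varepsilon)R(N)\,(H^*(M)+2).$$
Unless P = NP, no polynomial-time algorithm achieves this with $1-\varepsilon$ in place of $1+\varepsilon$.

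*Proof.* See Appendix E. ∎

The algorithm solves one linear program to find the largest margin and then applies Theorem 1. Thus Theorem 1 is asymptotically optimal for this class among all efficiently computable bounds.

## VI. Conclusion

The bound of [1], which is independent of the number of users, does not extend to general games. The additional patience needed is governed by the strength of intervention. We determined it asymptotically for each fixed strength, and up to constants for weak intervention.

Two gaps remain. Our bounds differ by a logarithmic factor for intermediate strengths that tend to zero, and the $O(\sqrt N)$ bound excludes margins below $\exp(-N/\ln^4N)$.

## Appendix A: Proofs of Theorem 1 and Theorem 2(i)

Throughout the appendices, let $h=1/\ln(1/\delta)$, so that $H-1\le h\le H$. We use
$$\ln(1+\theta)\le\operatorname{Ein}(\theta)\le\theta,\qquad \operatorname{Ein}(\theta)\ge\theta-\theta^2/4.$$
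For $\theta\ge1$, we also have $\operatorname{Ein}(\theta)\le1+\ln\theta$.

**Lemma 3.** Let $\theta>0$, $0<\xi\le1/2$, and $L=\lceil\xi^{-2}\rceil$. An instance of strength $\kappa$ has an efficient SPE if
$$\frac{h\eta}\kappa\Big[\operatorname{Ein}(\theta)-(1-\kappa+3\xi)\theta\Big]>4\theta+\ln(NL).\tag{1}$$

*Proof.* Put $d=\lceil\xi h\rceil$ and $T=dL$. Then $\delta^{d-1}\ge e^{-\xi}$ and $\delta^T\le e^{-1/\xi}\le\xi$. Draw $T$ profiles independently from $p$, and repeat them forever.

Payoffs are nonnegative, so $Y_i(t)\ge e^{-\xi}Y_i(t')$, where $t'$ is the first multiple of $d$ at or after $t$. By Lemma 1, it suffices that
$$Y_i(t')\ge e^\xi(Hs_i+1)\tag{2}$$
for all $i$ and the $L$ multiples of $d$ in one cycle.

A random variable $u\in[0,1]$ with mean $v_i$ satisfies $\mathbb Ee^{-xu}\le\exp(-v_i(1-e^{-x}))$ for $x\ge0$. The first $T$ terms of $Y_i(t')$ are independent, and
$$\sum_{r<T}(1-e^{-\theta\delta^r})\ge\int_0^T(1-e^{-\theta\delta^x})\,dx\ge h\big(\operatorname{Ein}(\theta)-\xi\theta\big).$$
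Moreover, $e^\xi(Hs_i+1)\le e^\xi(hs_i+2)\le hs_i+2\xi hv_i+4$. Put $a=\operatorname{Ein}(\theta)-3\xi\theta$. By Markov's inequality applied to $e^{-\theta Y_i(t')}$, condition (2) fails with probability at most
$$\exp\big(4\theta-h(av_i-\theta s_i)\big).$$

Since $a\le\theta$ and $v_i\le(v_i-s_i)/\kappa$,
$$av_i-\theta s_i=\theta(v_i-s_i)-(\theta-a)v_i\ge\frac{v_i-s_i}\kappa\big[a-(1-\kappa)\theta\big].$$
The last bracket is the one in (1), and it is positive. Since $v_i-s_i\ge\eta$, each failure probability is below $1/(NL)$. A union bound completes the proof. ∎

For Theorem 1, take $\xi=1/\ln^2N$, so that $\ln(NL)=(1+o(1))\ln N$.

- If $\kappa<1$, let $\theta$ attain $I(\kappa)$. The bracket in (1) is $I(\kappa)-o(1)$.
- If $\kappa=1$, let $\theta=\ln N/\ln\ln N$. The bracket is $(1-o(1))\ln\ln N$.

In both cases $4\theta=o(\ln N)$ and $h\eta\ge H\eta-1$. The left side of (1) is therefore at least $(1+\varepsilon-o(1))\ln N$, and (1) holds for large $N$.

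For Theorem 2(i), take $\theta=\kappa$ and $\xi=\kappa/12$. The bracket is at least $\kappa^2/2$, and $L\le145/\kappa^2$. Since $4+\ln145<9$, the stated condition implies (1). ∎

## Appendix B: Proof of Theorem 2(ii)

We use the following consequence of [11, Corollary 1.3]. There are constants $c_1,C_1>0$ such that, for large $N$ and $T\le\exp(c_1N/\ln^3(eN))$, every sequence of $T$ vectors in $[-1,1]^N$ can be signed so that all signed partial sums have maximum norm at most $E=C_1\sqrt N$.

Take $T=\lceil2(N+1)/\eta\rceil$, which is in this range for large $N$. Round the numbers $Tp_k$ to integers with sum $T$, changing each by less than $1$. This gives a multiset of $T$ profiles whose average payoff $\mathbf v'$ satisfies $v_i'\ge v_i-\eta/2$.

Subtract $\mathbf v'$ from each payoff. The resulting vectors lie in $[-1,1]^N$ and sum to zero. Order them to minimize the largest norm $D$ of a partial sum, and choose signs as above.

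Following [12], form a new order by listing the positively signed terms first and then the negatively signed terms in reverse. Up to sign, each new partial sum is half the sum or difference of an old partial sum and a signed partial sum. Minimality gives $D\le(D+E)/2$, so $D\le E$.

Repeat the minimizing order forever, and let $X_t$ be the sum of the first $t$ centered vectors. Summation by parts gives
$$\mathbf Y(t)-H\mathbf v'=-X_t+(1-\delta)\sum_{r\ge0}\delta^rX_{t+r+1}.$$
Thus $Y_i(t)\ge Hs_i+H\eta/2-2E$. Lemma 1 applies when $\eta H\ge4E+2$. ∎

## Appendix C: Proof of Theorem 3

### A. Construction

Put
$$q=\lceil\ln N\rceil,\quad \rho=1/q,\quad B=\lfloor N/q\rfloor,\quad m=\lceil\ln^5N\rceil.$$
Form $B$ blocks of $q$ users. Each pattern serves one uniformly random user from each block, independently across blocks and patterns. The remaining users are served by every pattern. All column sums are equal and at least $N/q$.

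Let $\mathbf v$ be the average column, and put
$$\gamma=(1-1/\ln N)\rho,\qquad s=(1-\kappa)\gamma.$$
By the Chernoff bound, all $v_j\ge\gamma$ with probability at least $1-N\exp(-\ln^2N/4)$. On this event, the instance has strength $\kappa$ and margin at least $\kappa\gamma$.

By Lemma 2, it suffices to show that its inequalities rule out a productive period at the single horizon
$$H=(1-\varepsilon)\Lambda_\kappa(N)/(\kappa\gamma).$$
Fix this $H$. Put $T=\lceil H\ln(4H)\rceil=O(\ln^3N)$, so that $H\delta^T\le1/4$.

A *script* specifies which of the periods $0,\dots,T-1$ are productive and which patterns they use. There are at most $(m+1)^T$ scripts. For a script with productive periods $r_0<r_1<\cdots$ and patterns $k_0,k_1,\dots$, put
$$W=\sum_n\delta^{r_n},\qquad S_j=\sum_n\delta^{r_n}M_{jk_n}.$$
Call user $j$ *starved* if $S_j<sW+1/4$.

### B. The Probability of Starvation

**Lemma 4.** For large $N$ and every script, a given user in a block is starved with probability at least $N^{-1+\varepsilon/4}$.

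*Proof.* Define
$$g(\theta)=\frac{1-e^{-\theta}}\theta,\qquad \phi(x)=1-(1+x)e^{-x},$$
$$J(\theta)=\int_0^\theta\frac{\phi(x)}x\,dx=\operatorname{Ein}(\theta)-\theta g(\theta).$$
We first choose $\theta$ and a constant $\zeta>0$ such that, for large $N$,
$$\rho g(\theta)\le(1-\zeta)\Big(s+\frac1{4H}\Big),\qquad \rho HJ(\theta)\le\Big(1-\frac\varepsilon2\Big)\ln N.\tag{3}$$

Note that $\rho H=(1-\varepsilon+o(1))\Lambda_\kappa(N)/\kappa$. If $\kappa<1$, the maximizer $\theta^*$ defining $I(\kappa)$ satisfies $g(\theta^*)=1-\kappa$ and $J(\theta^*)=I(\kappa)$. Since $g$ is strictly decreasing, a fixed $\theta$ slightly above $\theta^*$ gives (3). If $\kappa=1$, take $\theta=8\rho H$ and $\zeta=1/2$. Then $g(\theta)\le1/\theta$ and $J(\theta)\le(1+o(1))\ln\ln N$, which again gives (3).

Under the true law $P$, the entries of user $j$'s row are independent Bernoulli variables with mean $\rho$. Put $\theta_n=\theta\delta^n$. Define another product law $Q$ as follows. If pattern $k$ first occurs as $k_n$, give $M_{jk}$ the mean $\rho e^{-\theta_n}$. Leave unused patterns unchanged.

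*Starvation is likely under $Q$.* Since $\theta_n$ decreases, $\mathbb E_QM_{jk_n}\le\rho e^{-\theta_n}$ for every $n$, including repeated patterns. Write $\delta^{r_n}=\delta^nc_n$, with $c_n=0$ after the last productive period. The sequence $c_n$ is nonincreasing, whereas $e^{-\theta_n}$ is increasing. Chebyshev's sum inequality, with probability weights $(1-\delta)\delta^n$, gives
$$\mathbb E_QS_j\le\rho W(1-\delta)\sum_{n\ge0}\delta^ne^{-\theta_n}\le\rho Wg(\theta).$$
The last step compares a Riemann sum with $\theta^{-1}\int_0^\theta e^{-x}dx$. Since $W\le H$, Markov's inequality and (3) show that $Q(j\text{ is starved})\ge\zeta$.

*The change of law has bounded cost.* Let $\mathcal L=\ln(dQ/dP)$. For $a\le\rho$, the relative entropy of Bernoulli$(a)$ with respect to Bernoulli$(\rho)$ is at most
$$\frac{a\ln(a/\rho)+\rho-a}{1-\rho}.$$
Indeed, both expressions vanish to first order at $a=\rho$, and their second derivatives are $1/(a(1-a))\le1/(a(1-\rho))$. At $a=\rho e^{-x}$ the bound equals $\rho\phi(x)/(1-\rho)$. Since $\phi$ is increasing and at most $1$,
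$$\mathbb E_Q\mathcal L\le\frac\rho{1-\rho}\sum_{n\ge0}\phi(\theta_n)\le\frac\rho{1-\rho}\big(1+HJ(\theta)\big)=:K.$$
By (3), $K\le(1-\varepsilon/3)\ln N$ for large $N$.

Flipping the entry of a pattern first used at index $n$ changes $\mathcal L$ by
$$\theta_n+\ln\frac{1-\rho e^{-\theta_n}}{1-\rho}\le2\theta_n.$$
Using $\phi(x)\ge x^2e^{-x}/2$, we obtain
$$\operatorname{Var}_Q\mathcal L\le4\rho\sum_n\theta_n^2e^{-\theta_n}\le8K.$$
Hence $Q(\mathcal L>K+4\sqrt{K/\zeta})\le\zeta/2$. It follows that
$$P(j\text{ is starved})\ge\frac\zeta2\exp\big(-K-4\sqrt{K/\zeta}\big)\ge N^{-1+\varepsilon/4}$$
for large $N$. ∎

### C. Ruling Out Productive Periods

Select one user from each block. Their rows are independent. For a fixed script, Lemma 4 shows that the expected number of selected users who are starved is at least $N^{\varepsilon/5}$. The probability that at most $T$ are starved is therefore at most $\exp(-N^{\varepsilon/5}/8)$.

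There are only $\exp(O(\ln^4N))$ scripts. We can thus fix a matrix for which all $v_j\ge\gamma$ and every script starves more than $T$ users.

Suppose an SPE path has a productive period, and relabel that period as $0$. At most $T$ users win a contention in periods $0,\dots,T-1$, so some starved user $j$ wins none. That user receives at most $s$ in each nonproductive period of this interval. Consequently,
$$Z_j(0)\le S_j-sW+H\delta^T<\tfrac12\le1-s,$$
contrary to Lemma 2.

Every SPE therefore has total payoff at most $\max\{1,Ns\}$. If $\kappa=1$, this equals $1$. If $\kappa<1$, then $Ns\ge1$ for large $N$. Since each user receives at least $s$, each receives exactly $s$. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 1

Consider a path in which at least one period uses a pattern of $M^{(m)}$. Let $y_k(t)$ be the discounted number of uses of pattern $k$ from period $t$ onward, and put $W(t)=\sum_ky_k(t)$.

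**Lemma 5.** Suppose that $0<\beta<1/(24\sqrt m)$ and that
$$(M^{(m)}y(t))_j\ge(1/2-\beta)W(t)\qquad\text{for all }j,t.$$
Then $\beta H\ge\sqrt m/24$.

*Proof.* Complementary rows give $|\langle f_i,y(t)\rangle|\le2\beta W(t)$ for $i\ge2$. By Parseval's identity,
$$\Big\|y(t)-\frac{W(t)}m\mathbf 1\Big\|_2\le2\beta W(t).\tag{4}$$

Let $W^*=\sup_tW(t)\in[1,H]$, and choose $t$ with $W(t)\ge3W^*/4$. Let $t'$ be the $(m/2+1)$-th period at or after $t$ that uses a pattern, and put $\alpha=\delta^{t'-t}$. If there is no such period, put $\alpha=0$ and omit the terms involving $t'$.

The vector $y(t)-\alpha y(t')$ has at least $m/2$ zero coordinates. Its coordinates sum to $\omega=W(t)-\alpha W(t')$. Its distance from $(\omega/m)\mathbf 1$ is thus at least $\omega/\sqrt{2m}$. Applying (4) twice gives
$$\omega\le6\beta W^*\sqrt m.$$
If $\alpha\le1/2$, then $\omega\ge W^*/4$, contradicting the bound on $\beta$. Hence $\alpha>1/2$. Each of the first $m/2$ uses then has weight above $1/2$, so $\omega\ge m/4$. Since $W^*\le H$, the result follows. ∎

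### A. Proof of Theorem 4

Let $m$ be the largest power of two with $2(m-1)\le N$ and $m<(60\kappa)^{-2}$. Then $m\ge8$ and
$$m\ge\min\{N/4,\;1/(7200\kappa^2)\}.$$
Add all-one rows to $M^{(m)}$ to reach $N$ users. Take the average column as the target, and put $\eta=\kappa/2$ and $s=1/2-\eta$.

Suppose an SPE path has a productive period. Let $V(t)$ be the discounted number of periods with contention and the device off. Sum $Z_j(t)\ge0$ over the $n=2(m-1)$ original users. A productive period contributes $n\eta$. A period counted by $V$ contributes at most $1-ns\le-n/4$. Every other period contributes at most $0$. Hence $V(t)\le4\eta W(t)$.

For each original user, $Z_j(t)\ge0$ now implies
$$(M^{(m)}y(t))_j\ge sW(t)-V(t)\ge(1/2-5\eta)W(t).$$
Lemma 5 applies with $\beta=5\eta$ and gives $\eta H\ge\sqrt m/120$.

Below this value there is no productive period. As $Ns\ge1$, every user receives exactly $s$. ∎

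### B. Proof of Proposition 1

There is one primary user for each column of $M^{(m)}$ and one secondary user for each row. Users' powers lie in $[0,1]$, and all direct gains and noise powers equal $1$.

The receiver of primary $k$ has cross gain $2m$ from every other primary, and from every secondary $j$ with $M^{(m)}_{jk}=0$. The device has gain $1$ to every secondary receiver. All other cross gains are zero. Choose the device's maximum power $\bar a_0$ so that $1/(1+\bar a_0)=1/2-\eta$. Full power for everyone satisfies Assumption 1.

Give each primary weight $2m$ and each secondary weight $1$. We claim that the weighted sum is maximized by exactly $m$ profiles. In the $k$-th, primary $k$ and the secondaries in pattern $k$ use full power, and everything else is off.

Each of these profiles has value $3m-1$. Consider any other vertex of the box of powers.

- If one primary transmits without interference, then a compatible secondary is off or the device is on, so the value is smaller.
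- Otherwise, the primaries' total payoff is below $1/2$, and the value is below $m+2(m-1)$.

The weighted sum is convex in each power separately. Thus, if a point is a maximizer, so is every vertex of the smallest face containing it. No two of the $m$ maximizing vertices are adjacent, which proves the claim.

Take the average of their payoffs as the target. Each secondary has margin $\eta$. Each primary has margin at least $1/m-1/(2m+1)>\eta$. An efficient SPE uses only the $m$ maximizing profiles, so $W(t)=H$. Every secondary's continuation payoff must be at least $1/2-\eta$. Lemma 5 with $\beta=\eta$ completes the proof. ∎

## Appendix E: Proof of Theorem 5

By Lemmas 1 and 2, an efficient SPE of $\Gamma(M,0)$ exists exactly when some sequence of patterns satisfies
$$Y_j(t)\ge1\qquad\text{for all }j,t.\tag{5}$$

### A. The Algorithm

Compute $\eta=\max_p\min_j(Mp)_j$ over probability vectors $p$, and output
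$$\hat H=(1+\varepsilon)\frac{\ln N}{\eta\ln\ln N}.$$
Theorem 1 gives $H^*\le\hat H$. For the other inequality, it suffices to show that (5) implies
$$1/\eta\le1+H\ln2\le(H+2)\ln2.$$

This is immediate if $\delta=0$. Otherwise, $\ln Y_j$ increases by $\ln(1/\delta)$ in a period in which $j$ is not served. When $j$ is served,
$$\frac{Y_j(t+1)}{Y_j(t)}=\frac{Y_j(t+1)}{1+\delta Y_j(t+1)}\ge\frac1{1+\delta}.$$
Since $\ln Y_j$ is bounded, every limit point $p$ of the empirical pattern frequencies satisfies
$$(Mp)_j\ge\frac{\ln(1/\delta)}{\ln(1/\delta)+\ln(1+\delta)}.$$
Therefore $1/\eta\le1+h\ln(1+\delta)\le1+H\ln2$.

### B. Hardness

We use two published results about set cover on $n$ elements. The minimum cover size is at most $1+\ln n$ times the minimum fractional cover weight [9]. For every fixed $\alpha>0$, approximating the minimum cover size within $(1-\alpha)\ln n$ is NP-hard [13].

Take an instance with optimum $k$, and add the empty set to its family. Use the sets as patterns. For each element create two users, one served by the sets containing it and one by the other sets. Then $N=2n$, every column has sum $n$, and no row is zero.

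Cycle through an optimal cover and the empty set. Every user is served at least once every $k+1$ periods. Thus (5) holds when $\delta^{k+1}=1/2$, and
$$H^*\le\frac{k+1}{\ln2}+1.\tag{6}$$

Conversely, suppose (5) holds at horizon $H$, and put $T=\lceil H\ln\ln n\rceil$. Give the set used in each period $r\ge T$ the weight $\delta^r$. By (5) at time $0$, these weights fractionally cover every element missed in the first $T$ periods. Their total is $H\delta^T\le H/\ln n$. For $n\ge3$, at most $2H$ further sets therefore complete the cover. Hence
$$k\le(\ln\ln n+3)H^*.\tag{7}$$

Suppose an algorithm outputs $\hat H$ with $H^*\le\hat H\le(1-\varepsilon)R(2n)(H^*+2)$. Combining (6) and (7) gives
$$k\le(\ln\ln n+3)\hat H\le(1-\varepsilon+o(1))(k+4)\ln n.$$
When $n$ and $k$ exceed constants depending on $\varepsilon$, this approximates $k$ within $(1-\varepsilon/2)\ln n$. The remaining cases can be solved in polynomial time by enumeration. By [13], P = NP. ∎
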